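# Can Short Trajectories Teach Optimal Filtering at Every Horizon?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-output-predictor is trained on length-$T$ output trajectories of $M$ random systems and is then used to filter a new system. We ask whether such data determine the optimal predictor at times beyond $T$. For stationary linear Gaussian systems with $n$ hidden states and $m$ outputs, they do so for every distribution of systems once $T$ reaches a threshold that depends only on the dimensions. The threshold is $\Theta(n+m)$ for general noise, $\Theta(n)$ for isotropic noise, and exactly $2n+1$ for one output. No mixing-rate, observability, separation or moment condition is needed. We also determine the statistical cost. Within the training window, the minimax excess risk decays polynomially in $M$. For $n\ge2$ and any fixed $T$ above an explicit bound, predicting even one step further has minimax excess risk of exact order $(\log M)^{-2}$.

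**Index Terms:** Filtering, in-context learning, length generalization, identifiability.

## I. Introduction

The Kalman filter needs a model of the system. Balim, Du, Oymak and Ozay [1] replace the model by experience: they draw $M$ systems from a distribution, record one output trajectory of length $T$ from each, and train a transformer to predict the next output. They call the result a meta-output-predictor (MOP) and bound its excess risk over the same horizon $T$.

A deployed filter usually runs longer than its training trajectories. Before asking whether an architecture extrapolates, one should ask whether the data contain the answer. The ideal MOP is the Bayes predictor for the unknown distribution of systems. Could two distributions generate identical training data and yet require different predictions later?

For coins with random bias this happens at every $T$, since $T$ tosses reveal only $T$ moments of the bias. For linear systems, a short noisy trajectory cannot identify its own system, and no system is seen twice. Nevertheless, a finite training horizon turns out to suffice.

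**Contributions:** We find, up to absolute constants, the shortest training horizon that determines the optimal predictor at all times for every distribution of systems (Theorem 1). Under the isotropic noise of [1], it lies between $2n$ and $18n-1$, however many outputs there are and however slowly the systems mix. We then show that the minimax excess risk changes from polynomial to logarithmic at the end of the training window, and we find the exact logarithmic rate for sufficiently long windows (Theorem 2). The results are information-theoretic and concern systems in steady state.

**Related Work:** The risk bounds in [1], [2], [3] use equal training and test horizons. Tang et al. [3] also test extrapolation from length 30 to length 50, and find that a transformer degrades more than a selective state-space model.

Finite mixtures of linear systems are learned from short trajectories in [4], [5], [6]. The closest result [5] allows partial observations and gives a polynomial-time algorithm. It requires observed inputs, observable and controllable components, and linearly independent Markov parameters. We allow arbitrary distributions and observe outputs only. For general mixtures of i.i.d. sources, the necessary sequence length grows with the number of components [7]. Random-coefficient models for short panels are studied in [8], [9], and continuous Gaussian mixtures in [10], [11]. These works do not give a sufficient horizon for hidden-state systems.

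Our proofs use the Loewner matrices of Mayo and Antoulas [12], Fourier smoothing of mixing measures as in [13], and the moment-matching method of [14], [15].

## II. Problem Setup

A system $S=(A,C,Q,R)$ evolves as
$$x_{t+1}=Ax_t+w_{t+1},\qquad y_t=Cx_t+v_t,\tag{1}$$
where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$ and $n,m\ge1$. The noises $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R)$ are all independent, with $Q\succeq0$ and $R\succ0$. The spectral radius of $A$ is below one. The state is stationary, whereas [1] starts it at zero.

The *general class* contains all such systems. The *isotropic class* has $Q=\sigma_w^2I$ and $R=\sigma_v^2I$, with noise levels that may vary between systems. A *prior* $\pi$ is any Borel probability measure on the class. Let $p_S^t$ be the density of $y_{1:t}$ under $S$, and let $p^t_\pi=\int p^t_S\,d\pi(S)$.

**Definition 1 (Sufficient Horizon).** A horizon $T$ is sufficient for a class if, for all priors $\pi,\pi'$ on it, $p^T_\pi=p^T_{\pi'}$ implies $p^t_\pi=p^t_{\pi'}$ for every $t$. The least sufficient horizon is $T^\star$.

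Thus, for $T\ge T^\star$, the law of the training data determines the optimal predictors at every time and for every loss. Only the finite-sample results need the next assumption.

**Assumption 1 (Uniform Stability).** Fix $\rho\in(0,1)$ and $C_\rho,L\ge2$. The prior is supported on the compact set $\mathcal B$ of systems in the class that satisfy
$$\|A^t\|\le C_\rho\rho^t\quad(t\ge0),\qquad \|C\|,\|Q\|,\|R\|,\|R^{-1}\|\le L.$$

Under squared loss, the optimal predictor is $f_{\pi,t}=\mathbb E_\pi[y_t\mid y_{1:t-1}]$. A learner receives $M$ independent samples from $p_\pi^T$ and returns predictors $\hat f_t$. The minimax excess risk over a test horizon $H$ is
$$\mathcal R(M,T,H)=\inf_{\text{learners}}\ \sup_{\pi\text{ on }\mathcal B}\ \frac1H\sum_{t=1}^H\mathbb E\|\hat f_t-f_{\pi,t}\|^2.$$
The expectation covers the training data and an independent test trajectory drawn under $\pi$. The symbol $\lesssim$ hides constants depending only on $n,m,T,H,\rho,C_\rho,L$.

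## III. Theoretical Guarantees

### A. Preliminaries

Let $P=APA^\top+Q$. The autocovariances of $S$ are $\Gamma_k=CA^kPC^\top+R\,\mathbf 1_{k=0}$ for $k\ge0$, and $\Gamma_{-k}=\Gamma_k^\top$. Its spectrum is
$$\Phi_S(z)=\sum_k\Gamma_kz^{-k}=R+\Psi_S(z),\qquad \Psi_S(z)=C(zI-A)^{-1}zQ(I-zA^\top)^{-1}C^\top.$$
Both $\Phi_S$ and $\Psi_S$ satisfy $F(1/z)^\top=F(z)$.

A polynomial $h(z)=\sum_{i=0}^Kh_iz^i$ with $h_i\in\mathbb R^m$ defines the scalar process $\tilde y_t=\sum_ih_i^\top y_{t+i}$. Its autocovariances and spectrum are
$$s_j=\sum_{i,i'}h_i^\top\Gamma_{j+i-i'}h_{i'},\qquad \sum_js_jz^{-j}=h(z)^\top\Phi_S(z)h(1/z).\tag{2}$$
Write $s_h(S)=(s_0,\dots,s_{K+2n})$. For $j>K$, the number $s_j$ has the form $c^\top A^{j-K-1}g$. By Cayley–Hamilton, the difference of two such sequences obeys a recurrence of order $2n$. Hence $s_h(S)$ determines the whole scalar spectrum in (2). In the same way, $(\Gamma_0,\dots,\Gamma_{2n})$ determines $\Phi_S$, and we identify $\Phi_S$ with this finite vector.

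If one semialgebraic function of $S$ determines another, the connecting map is semialgebraic by Tarski–Seidenberg [16], and hence Borel. The law of the first function therefore determines the law of the second. We use this without further comment.

**Definition 2 (Order).** The order of a real rational matrix $F$ is the least $k$ such that $F(z)=C_0G(z)^{-1}B_0$, where $G$ is a real $k\times k$ matrix, affine in $z$, with $\det G\not\equiv0$.

The choice
$$G(z)=\begin{bmatrix}zI-A&-zQ\\0&I-zA^\top\end{bmatrix},\qquad C_0=\begin{bmatrix}C&0\end{bmatrix},\qquad B_0=\begin{bmatrix}0\\C^\top\end{bmatrix}$$
shows that $\Psi_S$ has order at most $2n$. Appending a constant block $I_m$ shows that $\Phi_S$ has order at most $2n+m$.

### B. Performance Guarantees

**Theorem 1.**

(a) For the general class, $\max(2n+1,m)\le T^\star\le10n+4m-1$.

(b) For the isotropic class, $2n\le T^\star\le 10n+4\min(m,2n)-1$.

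(c) If $m=1$, then $T^\star=2n+1$ for both classes.

**Theorem 2.** Consider either class under Assumption 1, with $M\ge2$. Put $T_1=2n+1$ if $m=1$, and $T_1=8nm+m^2+m+2n+3$ otherwise.

(a) If $H\le T$, then $\mathcal R\lesssim M^{-c}$ for some $c=c(n,m)>0$.

(b) If $T\ge T^\star$, then $\mathcal R\to0$ as $M\to\infty$, for every $H$.

(c) If $T\ge T_1$, then $\mathcal R\lesssim(\log M)^{-2}$, for every $H$.

(d) If $n\ge2$ and $H>T$, then, with $c_\rho>0$ depending only on $\rho$,
$$\mathcal R\ge\frac{c_\rho\,(\rho/2)^{2T}}{H\,(T+\log M)^2}.$$

In particular, $\mathcal R\asymp(\log M)^{-2}$ for $n\ge2$ and fixed $H>T\ge T_1$. Excess risk $\epsilon$ then requires $\exp(\Theta(\epsilon^{-1/2}))$ source systems, while polynomially many suffice when $H=T$. Part (d) also shows that a polynomial rate at $H=T+1$ requires $T=\Omega(\log M)$.

The lower bounds of both theorems are proved in Section IV.

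### C. Proof of the Main Theorem

One trajectory reveals the Laplace transform of its random covariance matrix only at matrices of rank one. In general this does not determine the law of the covariance. For a stationary scalar process it does.

**Lemma 1.** If $T\ge2K+2n+1$, then $p^T_\pi$ determines the law of $s_h(S)$.

*Proof.* Put $\ell=K+2n$. For $q\in\mathbb R^{\ell+1}$, the variable $Z_q=\sum_{t=0}^\ell q_t\tilde y_{t+1}$ is a function of $y_{1:T}$. Given $S$, it is centered Gaussian with variance $\langle\xi(q),s_h(S)\rangle$, where
$$\xi_0(q)=\sum_tq_t^2,\qquad \xi_j(q)=2\sum_tq_tq_{t+j}\quad(1\le j\le\ell).$$
The map $\xi$ fixes $e_0=(1,0,\dots,0)$ and has Jacobian $2I$ there. Its image therefore contains a closed ball $\mathbb B(e_0,\delta)$. Since
$$\mathbb E e^{iZ_q}=\mathbb E e^{-\langle\xi(q),s_h(S)\rangle/2},$$
the Laplace transform of $s_h(S)$ is finite and known on that ball. After tilting by $e^{-s_0/2}$, uniqueness for moment generating functions gives the claim. ∎

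To pass from scalar spectra to the matrix spectrum, we use interpolation. A *probe* is a list $(z_j,a_j)_{j\le r}$ with $z_j\in(0,1)$ and $a_j\in\mathbb R^m$. Let $F(z)=F(1/z)^\top$ be a real rational $m\times m$ matrix of order $k\le r$. If no $z_j$ is a pole, set $u_j=F(z_j)a_j$, $U=[u_1\cdots u_r]$, and
$$\Lambda(\zeta)_{ij}=\frac{(\zeta-1/z_i)\,u_i^\top a_j+(z_j-\zeta)\,a_i^\top u_j}{z_j-1/z_i}.$$
Call the probe *exciting* for $F$ if no $z_j$ is a pole and $\operatorname{rank}\Lambda(\zeta)\ge k$ for some real $\zeta$. The next lemma adapts the construction of [12], with the symmetry of $F$ supplying the left interpolation data.

**Lemma 2.** Lebesgue-almost every probe is exciting for $F$. For an exciting probe,
$$F(\zeta)=U\Lambda(\zeta)^\dagger U^\top\tag{3}$$
for all but finitely many real $\zeta$, where $\dagger$ denotes the pseudoinverse.

*Proof.* Write $F=C_0G^{-1}B_0$ with $G$ of size $k$. Let $X$ have rows $a_i^\top C_0G(1/z_i)^{-1}$, and let $Y$ have columns $G(z_j)^{-1}B_0a_j$. Because $G$ is affine,
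$$G(\zeta)=\frac{(\zeta-1/z_i)G(z_j)+(z_j-\zeta)G(1/z_i)}{z_j-1/z_i}.$$
Together with $a_i^\top F(1/z_i)=u_i^\top$, this gives
$$\begin{bmatrix}\Lambda(\zeta)&U^\top\\U&F(\zeta)\end{bmatrix}=\begin{bmatrix}X\\C_0G(\zeta)^{-1}\end{bmatrix}G(\zeta)\begin{bmatrix}Y&G(\zeta)^{-1}B_0\end{bmatrix}$$
whenever the inverses exist. By continuity, the left side has rank at most $k$ wherever it is defined. For an exciting probe, its upper-left block has rank $k$ at all but finitely many $\zeta$. The generalized Schur complement then vanishes, which is (3).

For the first claim, choose $z_0\in(0,1)$ with $G(z_0)$ invertible. Multiplying $G$ and $B_0$ on the left by its inverse, we may assume $G(z)=I+(z-z_0)E$. The span of the vectors $G(z)^{-1}B_0a$, for $z$ near $z_0$, contains every $E^iB_0a$. These vectors span $\mathbb R^k$, since otherwise restricting to their span would give a smaller realization. So $Y$ has rank $k$ for some probe and, by rational dependence, for almost every probe. The transposed argument applies to $X$. Hence $\Lambda(\zeta)=XG(\zeta)Y$ has rank $k$ for almost every probe whenever $G(\zeta)$ is invertible. ∎

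Formula (3) does not involve $k$. It can therefore be applied to priors that mix systems of different minimal orders.

*Proof of the upper bounds in Theorem 1.* Suppose $p_\pi^T=p_{\pi'}^T$. It suffices to show that $\Phi_S$ has the same law under both priors. For $m=1$, this is Lemma 1 with $h=1$ and $K=0$.

For general $m$, we distinguish two cases.

- **Case A:** the class is general, or it is isotropic with $m\le2n$. Put $F_S=\Phi_S$ and $r=2n+m$.
- **Case B:** the class is isotropic with $m>2n$. Put $F_S=\Psi_S$ and $r=2n+1$.

We show that $T=4r+2n-1$ is sufficient. This equals $10n+4m-1$ in Case A and $10n+3\le18n-1$ in Case B.

**Step (i): Choose one probe for both priors.** Call $S$ *good* for a probe if the probe is exciting for $F_S$ and no $z_j$ is an eigenvalue of $A$. This condition is semialgebraic in the system and the probe. By Lemma 2 and Fubini's theorem, for almost every probe the good systems have full measure under both $\pi$ and $\pi'$. Fix such a probe with distinct $z_j$ and with $W=[a_1\cdots a_r]$ of full rank. From now on, restrict to good systems.

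**Step (ii): Recover the law of the probe response.** Let
$$V(S)=[\Phi_S(z_1)a_1\ \cdots\ \Phi_S(z_r)a_r].$$
Take arbitrary $b_1,\dots,b_r\in\mathbb R^m$. The $2r$ points $z_j,1/z_j$ are distinct, so some $h$ of degree at most $K=2r-1$ satisfies
$$h(z_j)=b_j,\qquad h(1/z_j)=a_j\qquad(1\le j\le r).$$
Since $T=2K+2n+1$, Lemma 1 shows that $s_h(S)$ has the same law under both priors. By (2), $s_h(S)$ determines
$$\sum_jh(z_j)^\top\Phi_S(z_j)h(1/z_j)=\sum_jb_j^\top\Phi_S(z_j)a_j.$$
Thus every linear functional of $V(S)$ has the same law under both priors. By the Cramér–Wold theorem, so does $V(S)$.

**Step (iii): Recover the spectrum.** In Case A, $V(S)=U$, so (3) determines $\Phi_S$ from $V(S)$.

In Case B, $U=V(S)-\sigma_v^2W$ has its columns in the range of $C$, so its rank is at most $n$. If $V(S)-cW$ also has rank at most $n$, then $(c-\sigma_v^2)W$ has rank at most $2n$. Since $W$ has rank $2n+1$, this forces $c=\sigma_v^2$. Hence $V(S)$ determines $\sigma_v^2$, then $U$, and then $\Psi_S$ by (3).

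In both cases $V(S)$ determines $\Phi_S$, so $\Phi_S$ has the same law under both priors. ∎

### D. Proof of the Risk Bounds

With the longer horizon $T_1$, a single scalar filter recovers the covariances in a Lipschitz way, even near non-minimal systems.

**Lemma 3.** Define $K$ by $T_1=2K+2n+1$, and let $\Sigma_H(S)$ be the covariance of $y_{1:H}$. There is a filter $h$ of degree at most $K$ such that
$$\|\Sigma_H(S)-\Sigma_H(S')\|\lesssim\|s_h(S)-s_h(S')\|\qquad(S,S'\in\mathcal B).$$

*Proof.* Let $\mathcal D$ be the cone of sequences $\Delta$ with $\Delta_0$ symmetric and
$$\Delta_k=\Delta_{-k}^\top=\tilde C\tilde A^{k-1}\tilde G\qquad(k\ge1),$$
where $\tilde A$ is $2n\times2n$ with spectral radius at most $\rho$. It contains all differences of autocovariance sequences from $\mathcal B$. Define $\Delta(z)=\sum_k\Delta_kz^{-k}$, and define $s_h(\Delta)$ by the linear formula (2). By Cayley–Hamilton, $s_h(\Delta)=0$ exactly when $h(z)^\top\Delta(z)h(1/z)\equiv0$.

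We first find $h$ such that $s_h(\Delta)\ne0$ for every nonzero $\Delta\in\mathcal D$. For $m=1$, take $h=1$. Otherwise $K=4nm+m(m+1)/2+1$. Similarity transformations preserve $\Delta$ and act freely on the dense open set of minimal triples $(\tilde A,\tilde C,\tilde G)$. So any finite truncation of $\mathcal D$ is a semialgebraic set of dimension at most $K-1$.

Fix $\Delta\ne0$ and pick $z_1\in(\rho,1)$ with $\Delta(z_1)\ne0$. By interpolation, some vector polynomial $e$ of degree at most one has $e(z_1)^\top\Delta(z_1)e(1/z_1)\ne0$. The complex algebraic cone $\{h:s_h(\Delta)=0\}$ therefore meets the $K$-dimensional space $\{q(z)e(z):\deg q<K\}$ only at zero. It thus has codimension at least $K$, and so does its set of real points. The union of these real sets over all $\Delta\ne0$ has codimension at least one. Choose $h$ outside it.

Next, the set $\mathcal D_1=\{\Delta\in\mathcal D:\max_{0\le k\le2n}\|\Delta_k\|=1\}$ is compact under termwise convergence. Indeed, each $(\Delta_k)_{k\ge1}$ obeys a monic recurrence of order $2n$ with roots in $|z|\le\rho$. Along a subsequence, the recurrences and the initial terms converge. The limit obeys the limiting recurrence and has Hankel rank at most $2n$. Its minimal realization [17] therefore has size at most $2n$ and spectral radius at most $\rho$.

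On $\mathcal D_1$, the norm $\|s_h(\Delta)\|$ is consequently bounded away from zero, and $\max_{0\le k<H}\|\Delta_k\|$ is bounded above. Homogeneity finishes the proof. ∎

*Proof of Theorem 2(a)–(c).* For priors $\pi,\pi'$ on $\mathcal B$, put $\eta=\|p_\pi^T-p_{\pi'}^T\|_1$. Fix $t\le H$. Write $p,p'$ for the two densities of $y=y_{1:t}$, and $f,f'$ for the two optimal predictors of $y_t$.

**Step (i): Bound predictors by densities.** The covariance matrices arising from $\mathcal B$ have eigenvalues bounded above and away from zero. Each of $f,f'$ is a posterior average of linear predictors, so $\|f\|,\|f'\|\lesssim\|y_{1:t-1}\|$. Also,
$$(f-f')\int(p+p')\,dy_t=\int(2y_t-f-f')(p-p')\,dy_t.$$
Two applications of Cauchy–Schwarz give
$$\mathbb E_\pi\|f-f'\|^2\lesssim J:=\int\|y\|^2\frac{(p-p')^2}{p+p'}\,dy\lesssim\|p-p'\|_1^{1/2}.\tag{4}$$

**Step (ii): Fit a prior within the window.** Let $d$ be the number of entries of $S$. The map $S\mapsto p^T_S$ is Lipschitz from $\mathcal B$ to $L^1$. Discretizing systems and weights gives an $\epsilon$-cover of the mixture densities by $N$ mixtures, with $\log N\lesssim\epsilon^{-d-1}$. The minimum-distance estimate over this cover has expected $L^1$ error at most $3\epsilon+O(\sqrt{\log(2N)/M})$ [18, Ch. 7]. Taking $\epsilon=M^{-1/(d+3)}$ yields an estimated prior $\pi'$ with
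$$\mathbb E\eta\lesssim M^{-1/(d+3)}.\tag{5}$$
The learner returns $\hat f_t=f_{\pi',t}$. For $t\le T$ we have $\|p-p'\|_1\le\eta$, so (4) proves (a).

The priors on $\mathcal B$ form a weakly compact set, and $\pi\mapsto p_\pi^t$ is continuous into $L^1$ by Scheffé's lemma. If $T\ge T^\star$, then $\eta=0$ implies $p=p'$. By compactness, $\|p-p'\|_1\to0$ uniformly as $\eta\to0$. With (4) and (5), this proves (b).

**Step (iii): Bound the Fourier transform.** Assume $T\ge T_1$, take $h$ from Lemma 3, and put $\ell=K+2n$. Let $\nu$ be the difference of the two laws of $s_h(S)$, and set $P_j(\xi)=\int\langle\xi,s\rangle^jd\nu(s)$.

Given $S$, the variable $Z_q^{2j}/(2j-1)!!$ of Lemma 1 has mean $\langle\xi(q),s\rangle^j$ and second moment at most $4^j\langle\xi(q),s\rangle^{2j}$. Cauchy–Schwarz therefore gives, for a constant $c_1$,
$$|P_j(\xi)|\le\sqrt{2\eta}\,c_1^j\qquad(\xi\in\mathbb B(e_0,\delta)).$$
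For a unit vector $\xi$, the coefficient of $\tau^j$ in $P_j(e_0+\tau\xi)$ is $P_j(\xi)$. Chebyshev's bound on leading coefficients gives $|P_j(\xi)|\le\sqrt{2\eta}\,c_2^j$ with $c_2=2c_1/\delta$. Summing the exponential series,
$$|\hat\nu(\xi)|\le\sqrt{2\eta}\,e^{c_2\|\xi\|}\qquad(\xi\in\mathbb R^{\ell+1}).\tag{6}$$

**Step (iv): Smooth the likelihood.** Fix $y$. By Lemma 3, $p_S^t(y)=g(s_h(S))$, where $\log g$ is bounded above by a constant and is $\lambda$-Lipschitz, with $1\le\lambda\lesssim1+\|y\|^2$. Extend $\log g$ to $\mathbb R^{\ell+1}$ with the same two bounds. Then set $g=0$ at distance greater than one from $s_h(\mathcal B)$, so that $\|g\|_1\lesssim1$.

Let $\psi$ be a real Schwartz function with integral one whose Fourier transform is supported in the unit ball. Put $\psi_k(u)=k^{\ell+1}\psi(ku)$. For $s\in s_h(\mathcal B)$ and $\|u\|\le1/\lambda$, we have $|g(s-u)-g(s)|\le2\lambda\|u\|g(s)$. Bounding the remaining $u$ by the third moment of $|\psi|$ gives
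$$|g*\psi_k(s)-g(s)|\lesssim(\lambda/k)\,g(s)+(\lambda/k)^3.$$
By (6),
$$\Big|\int g*\psi_k\,d\nu\Big|\lesssim k^{\ell+1}\sqrt\eta\,e^{c_2k}.$$
If $\eta=0$, then $\nu=0$ and $J=0$. Otherwise choose $k=\log(4/\eta)/(4c_2)$, so that the last bound is $\lesssim k^{-3}$. Integrating the approximation error against both priors yields
$$|p-p'|\lesssim(\lambda/k)(p+p')+(\lambda/k)^3.$$
Consider which of the two terms is larger, and use $|p-p'|\le p+p'$ when it is the second. This gives
$$\frac{(p-p')^2}{p+p'}\lesssim(\lambda/k)^2(p+p')+(\lambda/k)^3.$$

Insert this into $J$ on the ball $\|y\|^2\le c_3\log(2+k)$. The first term contributes $\lesssim k^{-2}$, and the second contributes $k^{-3}$ times a power of $\log(2+k)$. For large $c_3$, Gaussian tails bound the integral outside the ball by a constant times $k^{-2}$. Hence
$$J\lesssim\log^{-2}(4/\eta).$$
By (5) and Markov's inequality, $\eta\le M^{-1/(2d+6)}$ except with probability $\lesssim M^{-1/(2d+6)}$. This proves (c). ∎

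## IV. Systems That Are Hard to Extrapolate

There are two obstructions. A window that is too short loses information altogether. A longer window can still be a very inefficient source of information about weak modes.

### A. Windows That Are Too Short

*Proof of the lower bounds in Theorem 1.* Take $A=\operatorname{diag}(a_i)$ with $0<a_1<\dots<a_n<1$, and $Q=I$. Let the first row of $C$ have entries $\sqrt{b_i(1-a_i^2)}$ with $b_i>0$, let the other rows vanish, and let $R$ be diagonal. The first output has autocovariances $\mu_k+R_{11}\mathbf 1_{k=0}$, where $\mu_k=\sum_ib_ia_i^k$. Distinct pairs $(a,b)$ give distinct sequences $(\mu_k)_{k\ge1}$.

No continuous map from a nonempty open subset of $\mathbb R^{2n}$ to $\mathbb R^{2n-1}$ is injective. So two distinct pairs share $\mu_0,\dots,\mu_{2n-2}$. With $R=I$, this gives $T^\star\ge2n$. Likewise, two distinct pairs share $\mu_1,\dots,\mu_{2n-1}$, and we can equalize their variances by adjusting $R_{11}$. This gives $T^\star\ge2n+1$ for the general class, and for both classes when $m=1$.

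Finally, consider the general class with $A=0$, $C=0$ and random $R$. Given $R$, the characteristic function of $y_{1:T}$ is $e^{-\operatorname{tr}(RX)/2}$, where $X=\sum_{t\le T}\xi_t\xi_t^\top$. Let $\chi\ge0$ be a nonzero smooth function with compact support in the positive definite cone. Apply Cayley's operator $\det\big(\tfrac{1+\delta_{ij}}2\,\partial/\partial R_{ij}\big)$ to $\chi$, and let $\nu$ be the signed measure with the resulting density. Integration by parts gives
$$\int e^{-\operatorname{tr}(RX)/2}\,d\nu=\det(X/2)\int e^{-\operatorname{tr}(RX)/2}\chi(R)\,dR.$$
This vanishes identically for $T<m$, but not for $T=m$. Taking $X=0$ shows that $\nu$ has total mass zero. Its normalized positive and negative parts are therefore priors that show $T^\star\ge m$. ∎

These examples also obstruct prediction under squared loss. Suppose two of these priors have different densities $p_\pm$ at horizon $t$, but the same predictor $f$ of $y_{t+1}$. Mix each equally with a system $S$ whose predictor $f_S$ differs from $f$. The training laws remain equal, and the new predictors are
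$$f+(f_S-f)\frac{p_S^t}{p_\pm+p_S^t}.$$
The priors have compact support, so all these functions are real analytic. The two predictors therefore differ almost everywhere.

### B. Barely Visible Modes

*Proof of Theorem 2(d).* We use isotropic systems with $n=2$ and $m=1$. Larger dimensions follow by padding $A$ and $C$ with zeros, which adds only independent noise of known law.

**Step (i): Construct a weak mode of either sign.** For $|a|\le\rho$, let $\beta=\sqrt{(1-a^2)/(1+a^2)}$ and
$$A=a\begin{bmatrix}1&-1\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}\beta\sin\phi&\cos\phi\end{bmatrix},\qquad Q=I,\quad R=1.$$
These systems lie in $\mathcal B$, and $P=\operatorname{diag}(\beta^{-2},1)$. Therefore
$$\Gamma_0=2,\qquad\Gamma_j=ba^j\quad(j\ge1),\qquad b=\sin^2\phi-\beta\sin\phi\cos\phi.$$
As $\phi$ varies, $b$ covers the interval with endpoints $(1\pm\sqrt{1+\beta^2})/2$. So there is $\varepsilon\in(0,(1-\rho)/4]$, depending only on $\rho$, such that every $(b,a)\in[-\varepsilon,\varepsilon]\times[-\rho,\rho]$ is realized, with $\phi$ a continuous function of $(b,a)$.

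The covariance of $y_{1:t}$ is $2I+bB_t(a)$. Here $B_t(a)$ is a polynomial in $a$ of degree at most $t-1$, and $\|B_t(a)\|\le2/(1-\rho)$.

**Step (ii): Hide the mode from the training data.** Fix an integer $k\ge2$. By Bernstein's inequality, the uniform distance on $[-\varepsilon,\varepsilon]$ from $b$ to $\operatorname{span}(b^2,\dots,b^k)$ is at least $\varepsilon/k$. By Chebyshev's theorem, the distance on $[-\rho,\rho]$ from $a^T$ to the polynomials of lower degree is $2(\rho/2)^T$. Hahn–Banach then gives signed measures $\alpha,\kappa$ on these intervals, each of total variation one, with
$$\int b^j\,d\alpha=0\quad(2\le j\le k),\qquad\int b\,d\alpha\ge\varepsilon/k,$$
$$\int a^j\,d\kappa=0\quad(0\le j<T),\qquad\int a^T\,d\kappa=2(\rho/2)^T.$$
The measure $\alpha\otimes\kappa$ has mass zero and total variation one. So $\pi_\pm=2(\alpha\otimes\kappa)^\pm$ are priors. Write $p_\pm=p^T_{\pi_\pm}$.

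Extend the Gaussian density of $y_{1:T}$ to complex $b$ with $|b|\le2\varepsilon$. The eigenvalues $\lambda_i$ of $2I+bB_T(a)$ satisfy $|\lambda_i-2|\le1$, so the extension has $L^1$ norm $\prod_i(|\lambda_i|/\operatorname{Re}\lambda_i)^{1/2}\le2^T$. By Cauchy's estimate, its $j$th Taylor coefficient in $b$ has $L^1$ norm at most $2^T(2\varepsilon)^{-j}$.

The coefficients with $j=0,1$ are polynomials in $a$ of degree below $T$, so $\kappa$ annihilates them. The measure $\alpha$ annihilates the terms with $2\le j\le k$. Summing the remaining terms,
$$\tfrac12\|p_+-p_-\|_1\le\tau:=2^{T-k}.\tag{7}$$

**Step (iii): Separate the predictors.** Let $f_\pm$ be the optimal predictors of $y_{T+1}$ from $y=y_{1:T}$. Since $\|bB_{T+1}(a)\|\le1/2$, we have $|f_\pm|\le\|y\|$. The two values of $\mathbb E[y_1y_{T+1}]$ differ by
$$\int y_1(f_+p_+-f_-p_-)\,dy=2\int ba^T\,d(\alpha\otimes\kappa)\ge\gamma:=\frac{4\varepsilon(\rho/2)^T}{k}.$$
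Put $q=\min(p_+,p_-)$. By (7), Cauchy–Schwarz and $\mathbb E\|y\|^4\le12T^2$,
$$\int y_1(f_+-f_-)\,q\,dy\ge\gamma-\int\|y\|^2|p_+-p_-|\,dy\ge\gamma-7T\sqrt\tau.$$

Choose $k=\lceil c_4(T+\log M)\rceil$, with $c_4$ depending only on $\rho$, so that $7T\sqrt\tau\le\gamma/2$ and $M\tau\le1/2$. Since $\int y_1^2q\,dy\le2$, Cauchy–Schwarz gives
$$\int(f_+-f_-)^2q\,dy\ge\gamma^2/8.$$
For any predictor, the excess risks at time $T+1$ under the two priors therefore sum to at least $\gamma^2/16$. The two laws of the training set are within total variation distance $M\tau\le1/2$. Hence every learner has expected excess risk at least $\gamma^2/64$ at that time under one of the priors. Dividing by $H$ proves (d). ∎

## V. Conclusion

Output trajectories whose length is linear in the dimensions determine the optimal meta-output-predictor at every horizon, for every prior on stationary linear Gaussian systems. Using that information can be expensive. Weak hidden modes can make one step beyond the training window require exponentially many source systems. This is a worst-case statement whose constant decays geometrically in $T$, so it does not by itself explain the experiments in [3].

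Three questions remain open: the exact value of $T^\star$ for $m\ge2$, the exact rate when $T^\star\le T<T_1$ or $n=1$, and whether a finite horizon suffices for the zero initial state of [1]. The last would need a new argument, because Lemma 1 relies on stationarity.
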